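# Exact Rate Exponents and a Critical Dimension for Bernstein Yett-Uniform Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernstein yett-uniform prior smooths twice: a Markov random field links the cell probabilities of a checkerboard copula, and a Bernstein polynomial is then applied. We ask whether the first step changes the rate at which the posterior learns. We assume known marginals, a prior centered at independence with equal degrees along the axes, and a $\beta$-Hölder copula density on $[0,1]^d$ bounded away from zero. When the field penalizes differences of order $s$, the best worst-case Hellinger rate over all fixed hyperpriors on the degree and the precision is, up to logarithms,
$$n^{-\beta/(2\beta+D)},\qquad D=\max\{d,\;2(d-s-\min(s,\beta))\}.$$
One hyperprior attains this rate for every $\beta>0$, and a matching lower bound holds for every hyperprior along a subsequence of sample sizes. For the intrinsic conditional autoregressive prior ($s=1$) and $\beta\ge1$, the exponent is minimax if and only if $d\le4$. For Lipschitz densities, its failure when $d\ge5$ persists if the precision depends on the sample size and the degree is chosen from the data.

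## 1 Introduction

By Sklar's theorem, a continuous multivariate distribution splits into its marginals and a copula, which is a distribution on $[0,1]^d$ with uniform marginals. A prior for the copula should respect these constraints exactly and should learn efficiently. Bernstein polynomials meet the first requirement easily, because the constraints are linear in the mixture weights. The second is harder to meet.

Random Bernstein densities with Dirichlet weights were introduced by Petrone (1999). In one dimension, and ignoring logarithms, Ghosal (2001) obtained the posterior rate $n^{-1/3}$ for twice differentiable densities. Kruijer and van der Vaart (2008) obtained $n^{-\beta/(2\beta+2)}$ for smoothness $\beta\le2$. By tying the weights in blocks they reached the minimax rate, but only for $\beta\le1$. Rousseau (2010) reached it for every $\beta$ with a different family of beta mixtures. Multivariate Bernstein priors were studied by Burda and Prokhorov (2014) and Barrientos et al. (2015). Dirichlet weights, however, do not produce uniform marginals.

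Difference penalties on basis coefficients are standard in smoothing (Eilers and Marx, 1996), and Kauermann and Schellhorn (2014) used them for point estimation of bivariate copulas. Posterior rates are known for penalized spline regression (Bach and Klein, 2021) and for histograms with a graph Laplacian prior on the logits (Jongbloed et al., 2019). In those two models the Gaussian field is not truncated to a polytope.

Kuschinski, Warr and Jara (2024), building on Kuschinski and Jara (2021), proposed the Bernstein yett-uniform process (BYUP). Its weights follow a Gaussian field truncated to the polytope of checkerboard copulas. The field comes from a squared-$L_2$ penalty or from a conditional autoregression, and their data analyses use the intrinsic version (ICAR). They proved support and consistency theorems, which do not distinguish between the penalties.

We ask what the ICAR penalty gains, and find that the answer depends on the dimension. Take known marginals, a prior centered at independence with equal degrees, and a positive $\beta$-Hölder density with $\beta\ge1$. Up to logarithms, the best worst-case rates over hyperpriors that do not depend on $n$ are
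$$
n^{-\beta/(2\beta+2d)}\ \ \text{(squared-}L_2),\qquad
n^{-\beta/(2\beta+\max\{d,\,2d-4\})}\ \ \text{(ICAR)}.
$$
The minimax rate is $n^{-\beta/(2\beta+d)}$, so the ICAR penalty removes the polynomial loss exactly when $d\le4$. We also find the exponent for $\beta<1$ and for penalties of every order. Unlike the Bernstein rates quoted above, ours have no ceiling on $\beta$, hold under exact marginal constraints, and are matched by lower bounds over all fixed hyperpriors.

The informal reason for the threshold is as follows. A Bernstein density of degree $k$ has $k^d$ weights but only about $k^{d/2}$ effective parameters. A visible smooth deformation of an ICAR field with unit precision per edge costs about $k^{d-2}$ in log prior probability. Lowering the precision does not help, because nonnegativity then confines the weights and makes the prior rigid again. The cost is affordable when $d-2\le d/2$.

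Section 2 gives the approximation properties of Bernstein copulas that we need. Section 3 defines the priors and states the main results. Section 4 works out special cases, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Bernstein polynomials and yett-uniform copulas

### 2.1 The yett-uniform polytope

Fix $d\ge2$. For $k\ge2$, put $N=k^d$ and index the cells of the regular grid on $[0,1]^d$ by $\nu\in\{1,\dots,k\}^d$. A *slice* is the set of cells on which one coordinate of $\nu$ takes a given value. Let $V_k\subset\mathbb R^N$ be the space of arrays that sum to zero on every slice. Its orthogonal complement consists of the additive arrays $\sum_i a_i(\nu_i)$ and has dimension at most $dk$.

A yett-uniform copula has a constant density $g_\nu$ on each cell. These copulas form the polytope
$$Y_k=(\mathbf 1+V_k)\cap[0,\infty)^N.$$
Let $B_\nu$ be the product of the beta densities with parameters $(\nu_i,k-\nu_i+1)$, and set
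$$b_u=N^{-1}\sum_\nu u_\nu B_\nu,\qquad u\in\mathbb R^N.$$
The $u_\nu$ are the coefficients of $b_u$ in the tensor Bernstein basis of degree $k-1$. Hence $b_{\mathbf 1}=1$, and $b_g$ has uniform marginals if and only if $g\in\mathbf 1+V_k$. For $g\in Y_k$, $b_g$ is the Bernstein copula density.

We write $|u|$, $|u|_1$ and $|u|_\infty$ for the Euclidean, sum and maximum norms. For an integer $s\ge0$, define
$$\mathcal E_s(u)=\sum_{i=1}^d|\Delta_i^su|^2,$$
where $\Delta_i^su$ lists the $s$th differences along axis $i$ that fit inside the grid.

### 2.2 Approximation properties

Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $P_{\mathbf j}$, $\mathbf j\in\mathbb N_0^d$, be their tensor products. The first result bounds the effective number of parameters.

**Proposition 1.** *For every $u\in\mathbb R^N$,*
$$\sum_{\mathbf j}e^{|\mathbf j|^2/k}\langle b_u,P_{\mathbf j}\rangle^2\le |u|^2/N.\tag{1}$$
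*For $0<\eta<1$, the set $\{b_u:|u|\le N\}$, which contains $\{b_g:g\in Y_k\}$, can be covered by $\exp\{Ck^{d/2}\log^{1+d/2}(k/\eta)\}$ sup-norm balls of radius $\eta$.*

For $\beta>0$ and $L\ge2$, let $\mathcal F(\beta,L)$ be the set of copula densities $f$ with $\|f\|_{C^\beta}\le L$ and $f\ge1/L$. The Hölder norm involves derivatives up to order $\lceil\beta\rceil-1$, so $\beta=1$ means Lipschitz. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,s,\beta,L$, and they may change from line to line.

The order $k^{-\beta/2}$ for approximation with positive coefficients goes back to Lorentz (1963). We need a version that preserves the marginals and controls the penalty.

**Proposition 2.** *For all large $k$ and every $f_0\in\mathcal F(\beta,L)$, there is $g^*\in Y_k$ with*
$$\min_\nu g^*_\nu\ge\frac1{2L},\qquad \|b_{g^*}-f_0\|_\infty\le Ck^{-\beta/2},\qquad \mathcal E_s(g^*-\mathbf 1)\le Ck^{d-s-\min(s,\beta)}\log^2k.$$

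## 3 Mixtures of Bernstein yett-uniform processes

### 3.1 General definition

**Definition 1.** For $\theta\ge0$, let $\mu_{k,\theta}$ be the probability measure on $Y_k$ with density proportional to
$$\exp\{-\tfrac\theta2\,\mathcal E_s(g-\mathbf 1)\}$$
with respect to Lebesgue measure on $\mathbf 1+V_k$. A *BYUP mixture of order $s$* is the prior $\Pi$ obtained by drawing $(k,\theta)$ from any probability distribution, called the hyperprior, then drawing $g\sim\mu_{k,\theta}$ and setting $b=b_g$.

The first two orders are the priors of Kuschinski, Warr and Jara (2024), centered at the independence copula. In terms of their precision $\alpha$, the squared-$L_2$ prior has $s=0$ and $\theta=\alpha/(dk^d)$. The nearest-neighbor ICAR prior has $s=1$ and $\theta=\alpha/k^{2d}$, with each edge counted once.

Let $\Pi^*$ be the mixture of order $s$ with
$$\Pi^*(k)\propto e^{-k^{d/2}},\qquad \theta=\theta_k:=k^{(s-d/2)_+}\log^3k.\tag{2}$$
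It depends on neither $\beta$ nor the sample size. Throughout,
$$D=\max\{d,\;2(d-s-\min(s,\beta))\},$$
and $h$ is the Hellinger distance, $h^2(b,f)=\int(\sqrt b-\sqrt f)^2$.

### 3.2 Support properties

The next two theorems quantify the prior mass near a smooth copula density.

**Theorem 1.** *For every $\beta>0$ and $L\ge2$ there is $q$ such that, for all small $\varepsilon$ and every $f_0\in\mathcal F(\beta,L)$,*
$$\Pi^*(\|b-f_0\|_\infty\le\varepsilon)\ge\exp\{-\varepsilon^{-D/\beta}\log^q(1/\varepsilon)\}.$$

**Theorem 2.** *Suppose $D>d$. There are $f_*\in\mathcal F(\beta,2)$ and $q$ such that, for all small $\varepsilon$ and every BYUP mixture $\Pi$ of order $s$,*
$$\Pi(h(b,f_*)\le\varepsilon)\le\exp\{-\varepsilon^{-D/\beta}\log^{-q}(1/\varepsilon)\}.$$

### 3.3 The asymptotic behavior of the posterior distribution

Since the marginals are known, we may assume that $X^n=(X_1,\dots,X_n)$ is an i.i.d. sample from the copula density $f_0$. Define the posterior risk
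$$R_n(\Pi,f_0)=\mathbb E_{f_0}\int h^2(b,f_0)\,\Pi(db\mid X^n).$$

**Theorem 3.** *For every $\beta>0$ and $L\ge2$ there are $C$ and $q$ such that, for $n\ge2$,*
$$\sup_{f_0\in\mathcal F(\beta,L)}R_n(\Pi^*,f_0)\le Cn^{-2\beta/(2\beta+D)}\log^qn.$$

No fixed hyperprior improves the exponent.

**Theorem 4.** *For every $\beta>0$ there is $q$ such that every BYUP mixture $\Pi$ of order $s$ that does not depend on $n$ satisfies*
$$\limsup_{n\to\infty}\;n^{2\beta/(2\beta+D)}\log^qn\sup_{f_0\in\mathcal F(\beta,2)}R_n(\Pi,f_0)=\infty.\tag{3}$$
*Moreover:*

*(i) If $D>d$, the supremum can be replaced by the value at a single density $f_*$ that does not depend on $\Pi$.*

*(ii) If $\Pi(k\ge l)\le e^{-al^d}$ for some $a>0$ and all large $l$, then (3) holds with $D$ replaced by $2d$.*

In practice the degree is often selected by an information criterion. For the ICAR prior and $\beta\le1$, this does not remove the loss. Note that $2\beta+D=2d-2$ in the next theorem.

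**Theorem 5.** *Let $s=1$, $0<\beta\le1$ and $d>2+2\beta$. There are $c>0$ and densities $f_n\in\mathcal F(\beta,2)$ with the following property. For each $n$ and $k$, let $\Pi_{n,k}$ be a BYUP mixture with degree fixed at $k$ and any distribution for $\theta$ that does not depend on the data. Then*
$$\mathbb E_{f_n}\sup_{k\ge2}\Pi_{n,k}\Big(h(b,f_n)\le c\,(n\log^{d+6}n)^{-\beta/(2d-2)}\;\Big|\;X^n\Big)\longrightarrow0.$$

Because the supremum is inside the expectation, the theorem covers every data-driven choice of $k$ and every hyperprior that depends on $n$.

## 4 Illustrations

The exponent is minimax exactly when $d\le2s+2\min(s,\beta)$. This never holds for the squared-$L_2$ prior, and it holds for every $\beta$ when $s\ge d/2$. For the ICAR prior it holds for all $\beta$ if $d=2$, for $\beta\ge1/2$ if $d=3$, for $\beta\ge1$ if $d=4$, and for no $\beta$ if $d\ge5$. The table gives $\beta/(2\beta+D)$ for $\beta=2$.

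| $d$ | 2 | 3 | 4 | 5 | 8 | 9 |
|---|---|---|---|---|---|---|
| Minimax | 1/3 | 2/7 | 1/4 | 2/9 | 1/6 | 2/13 |
| Squared-$L_2$ | 1/4 | 1/5 | 1/6 | 1/7 | 1/10 | 1/11 |
| ICAR | 1/3 | 2/7 | 1/4 | 1/5 | 1/8 | 1/9 |
| Second differences | 1/3 | 2/7 | 1/4 | 2/9 | 1/6 | 1/7 |

For the ICAR prior, (2) prescribes $\alpha=k^{2d}\log^3k$. The tail of the degree prior also matters. The condition in Theorem 4(ii) is the one under which Kuschinski, Warr and Jara (2024) prove strong consistency. Under it, no order $s$ and no precision gives a better exponent than the squared-$L_2$ row.

## 5 Concluding remarks

We have found the best rate exponent available to BYUP mixtures of each order with a fixed hyperprior. For $\beta\ge1$, first differences suffice up to dimension four. Higher differences restore the minimax exponent beyond that. They change only the prior ratio in a Metropolis step on $Y_k$.

The powers of the logarithms are not sharp. The classes $\mathcal F(\beta,L)$ exclude unbounded densities, such as those of the Clayton family. We have not treated unknown marginals, unequal degrees or other centering copulas. Outside the range of Theorem 5, we make no claim that tuning the prior to $n$ cannot improve a non-minimax exponent.

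## Appendix 1: Proof of Proposition 1

Give $\mathbb R^N$ the norm $|u|/\sqrt N$, and let $Tu=b_u\in L_2$. Then $TT^*$ is the $d$-fold tensor power of the Bernstein–Durrmeyer operator of degree $k-1$. By Derriennic (1981), that operator has eigenfunctions $P_j$, with eigenvalues
$$\prod_{i=1}^j\frac{k-i}{k+i}\le e^{-j^2/k}\quad(j<k),$$
and zero for $j\ge k$. The vectors $T^*P_{\mathbf j}$ are therefore orthogonal, with squared norms at most $e^{-|\mathbf j|^2/k}$. Bessel's inequality gives (1).

For $g\in Y_k$ we have $|g|\le|g|_1=N$. Since $\|P_j\|_\infty^2=2j+1$, polynomials of degree less than $k$ in each variable satisfy $\|p\|_\infty\le N\|p\|_2$. By (1), deleting the terms with $|\mathbf j|^2>Ck\log(k/\eta)$ changes $b_u$ by at most $\eta/2$ in sup norm. The remaining coefficients lie in a ball of radius $\sqrt N$ and dimension at most $C\{k\log(k/\eta)\}^{d/2}$. Cover that ball at radius $\eta/(2N)$. ∎

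## Appendix 2: Proof of Proposition 2

Put $w(x)=x(1-x)$. We use Bernstein's inequality for polynomials of degree at most $J$ on $[0,1]$ (Ditzian and Totik, 1987, Chapter 8):
$$\|w^{l/2}p^{(l)}\|_\infty\le C_lJ^l\|p\|_\infty.\tag{4}$$
Let $\mathcal P_J$ be the space of polynomials of degree at most $J$ in each variable.

*Step 1: Bernstein coefficients.* For $v$ between $x$ and $y$, we have $|y-v|/w(v)\le|y-x|/w(x)$. Taylor's formula gives
$$|p(y)-p(x)-p'(x)(y-x)|\le\|wp''\|_\infty(y-x)^2/w(x).$$
So the univariate Bernstein operator of degree $m$ moves a polynomial of degree $J$ by at most $\|wp''\|_\infty/m\le CJ^2\|p\|_\infty/m$. This operator is a contraction and does not raise degrees.

Hence a tensor Bernstein operator $\mathcal B$ with all degrees at least $k/2$ satisfies $\|\mathcal B-I\|\le CJ^2/k$ on $\mathcal P_J$. If $J^2\le\delta k$ with $\delta$ small, then $\|\mathcal B^{-1}-I\|\le1/(8L^2)$. The Bernstein coefficients of $p\in\mathcal P_J$ are the grid values of $\mathcal B^{-1}p$. They therefore differ from the grid values of $p$ by at most $\|p\|_\infty/(8L^2)$.

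*Step 2: a polynomial with uniform marginals.* Let $J$ be the largest power of two with $J^2\le\delta k$. Extend $f_0$ to $[-1,2]^d$ with comparable Hölder norm. Jackson's theorem gives $p_l\in\mathcal P_{2^l}$ within $C2^{-l\beta}$ of this extension. Apply (4) on the larger cube to the differences $p_l-p_{l-1}$ and sum over $l$. On $[0,1]^d$, the polynomial $p=p_{\log_2J}$ then satisfies
$$\|p-f_0\|_\infty\le CJ^{-\beta},\qquad\|\partial_i^sp\|_\infty\le CJ^{(s-\beta)_+}\log J.\tag{5}$$
Let $m_i$ be the $i$th marginal of $p$, and replace $p$ by
$$p-\sum_im_i(x_i)+(d-1)\int p+1.$$
This affine map produces uniform marginals, fixes $f_0$, and preserves (5) up to constants.

*Step 3: the weights.* Let $g^*$ be the Bernstein coefficients of $p$ in degree $k-1$, so that $b_{g^*}=p$ and $g^*\in\mathbf 1+V_k$. For large $k$ we have $3/(4L)\le p\le2L$, so Step 1 gives $g^*\ge1/(2L)$.

The Bernstein coefficients of $\partial_i^sp$, in degree $k-1-s$ along axis $i$, are $(k-1)\cdots(k-s)\Delta_i^sg^*$. Step 1 and (5) give
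$$|\Delta_i^sg^*|_\infty\le Ck^{-s}J^{(s-\beta)_+}\log J.$$
Squaring and summing over at most $dk^d$ terms gives the bound on $\mathcal E_s(g^*-\mathbf 1)$. ∎

## Appendix 3: Proof of Theorem 1

Let $Q$ be the matrix of $\mathcal E_s$. It is the Kronecker sum of $d$ copies of the univariate matrix $Q_1=(\Delta^s)^T\Delta^s$, which has the constant vector as an eigenvector. So $Q$ has an orthonormal tensor eigenbasis $e_{\mathbf j}$, with eigenvalues $\rho_{\mathbf j}$. The members with at least two nonconstant factors span $V_k$.

Let $\gamma$ be the centered Gaussian measure on $V_k$ with precision $\theta_kQ+N^{-2}I$. Put $a=1/(4L)$.

*Step 1.* We show that, for large $k$,
$$\gamma(|u|_\infty\le a)\ge\exp(-Ck^{d/2}\log k).\tag{6}$$
If $s=0$, each coordinate has variance at most $\log^{-3}k$, and a union bound suffices.

Let $s\ge1$. For $v\in\mathbb R^k$ and $1\le l\le k$,
$$|v|_\infty^2\le C\big(l^{-1}|v|^2+l^{2s-1}|\Delta^sv|^2\big).\tag{7}$$
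This is trivial for $l\le s$. Otherwise, take any window of $l$ consecutive points, and let $p$ be the polynomial of degree less than $s$ that agrees with $v$ at the first $s$ of them. Summing differences $s$ times gives $\max|v-p|\le l^{s-1/2}|\Delta^sv|$ on the window. Equivalence of norms for polynomials of fixed degree gives $\max p^2\le Cl^{-1}\sum p^2$ there. These two bounds imply (7).

For $t\ge k^{-s}$, apply (7) with $l=\lceil t^{-1/(2s)}\rceil$. On the span of the eigenvectors of $Q_1$ with eigenvalue at most $t$, it gives $|v|_\infty^2\le Ct^{1/(2s)}|v|^2$. Thus the projection onto that span has diagonal entries at most $Ct^{1/(2s)}$. Taking tensor products,
$$\sum_{\rho_{\mathbf j}\le t}e_{\mathbf j}(\nu)^2\le Ct^{d/(2s)},\qquad t\ge k^{-s}.\tag{8}$$
Summing (8) over $\nu$ shows that at most $Ck^{d/2}$ eigenvalues are at most $k^{-s}$. Applying it on dyadic ranges of eigenvalues gives
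$$\sum_{\rho_{\mathbf j}>k^{-s}}e_{\mathbf j}(\nu)^2/\rho_{\mathbf j}\le Ck^{(s-d/2)_+}\log k.$$

Split $u\sim\gamma$ into independent low and high parts at the eigenvalue $k^{-s}$. The high part has coordinate variances at most $C\log^{-2}k$, so its maximum norm is at most $a/2$ with probability at least $1/2$. Each low coefficient has standard deviation at most $N$, so its absolute value is at most $a/(2N)$ with probability at least $cN^{-2}$. Independence gives (6).

*Step 2.* We use the link between entropy and small ball probabilities, as in Kuelbs and Li (1993). Let
$$S=\{u\in V_k:|u|_\infty\le2a,\ \|b_u\|_\infty\le k^{-\beta/2}\}.$$
By Proposition 1, the set in (6) splits into $\exp(Ck^{d/2}\log^{1+d/2}k)$ pieces, each contained in a translate of $S$. The set $S$ is convex and symmetric, so by Anderson's inequality no translate has larger $\gamma$-measure than $S$. Therefore
$$\gamma(S)\ge\exp(-Ck^{d/2}\log^{1+d/2}k).$$

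*Step 3.* Take $g^*$ from Proposition 2. Then $g^*+S\subset Y_k$. Since $|g-\mathbf 1|\le N$ on $Y_k$, and by the Gaussian shift inequality for symmetric sets,
$$\mu_{k,\theta_k}(g^*+S)\ge e^{-1/2}\gamma(g^*-\mathbf 1+S)\ge e^{-1-\theta_k\mathcal E_s(g^*-\mathbf 1)/2}\,\gamma(S).$$
We have $(s-d/2)_++d-s-\min(s,\beta)\le D/2$, so $\theta_k\mathcal E_s(g^*-\mathbf 1)\le Ck^{D/2}\log^5k$. On $g^*+S$ we have $\|b_g-f_0\|_\infty\le Ck^{-\beta/2}$. Choose $k=\lceil C\varepsilon^{-2/\beta}\rceil$ and multiply by $\Pi^*(k)\ge ce^{-k^{d/2}}$. ∎

## Appendix 4: Concentration under a weak penalty

The lower bounds require concentration of $\mu_{k,\theta}$ when $\theta$ is too small to provide it. The next lemma obtains it from nonnegativity. Comparing a transportation polytope with exponential variables is an idea from Barvinok and Hartigan (2010) and Chatterjee et al. (2010). The substitution $g_\nu=|z_\nu|^2$ is in the spirit of Klartag (2013).

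Put $M=4\log(2N)$, $\eta=1/(16d+8)$ and $\Omega=[0,M]^N$.

**Lemma 1.** *Let $H$ be a differentiable convex function on $\mathbb R^N$ with $|\nabla H|_\infty\le\eta$ on $\Omega$, and let $\mu\propto e^{-H}$ on $Y_k$. Let $\Gamma$ be a group of permutations of the cells that maps slices to slices and preserves $H$. For $k\ge k_0(d)$,*
$$\mu(\Omega)\ge e^{-Ck\log k}.$$
*If $|\varphi|_\infty\le1$ and $\varphi$ sums to zero on each orbit of $\Gamma$, then for $0<t\le1$,*
$$\mu(\langle\varphi,g\rangle\ge Nt)\le\exp(-Nt^2/64+Ck\log k).$$

*Proof. Step 1: multipliers for the marginal constraints.* The function
$$\lambda\longmapsto\int_\Omega e^{-H(g)-\langle\lambda,g-\mathbf 1\rangle}dg,\qquad\lambda\in V_k^\perp,$$
is strictly convex. It is coercive because $\mathbf 1$ is interior to $\Omega$. Let $\lambda$ be its minimizer, $Z_\Omega$ the minimum, and $\pi$ the corresponding probability measure on $\Omega$. Then $\lambda$ is $\Gamma$-invariant, and the mean $\bar g$ of $\pi$ lies in $\mathbf 1+V_k$.

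Let $m(a)$ be the mean of the density proportional to $e^{-ax}$ on $[0,M]$. It is strictly decreasing in $a$. Conditioning on the other coordinates and comparing likelihood ratios gives
$$m(\lambda_\nu+\eta)\le\bar g_\nu\le m(\lambda_\nu-\eta).$$
On two parallel slices, $\lambda$ differs by a constant. If that constant exceeded $2\eta$, then $\bar g$ would be strictly smaller on one slice than on the other, cell by cell. This is impossible because the slice sums are equal. Hence $\max\lambda-\min\lambda\le2d\eta$.

Let $m(a_*)=1$. Some $\bar g_\nu$ is at least one and some is at most one, so $|\lambda_\nu-a_*|\le(2d+1)\eta=1/8$ for all $\nu$. Since $a_*\to1$ as $M\to\infty$, we get $3/4\le\lambda_\nu\le5/4$ for large $k$.

*Step 2: a measure on the orthant.* Let
$$\widetilde H(g)=\max_{v\in\Omega}\{H(v)+\langle\nabla H(v),g-v\rangle\}.$$
This function is convex, $\Gamma$-invariant and $\eta$-Lipschitz for $|\cdot|_1$. It is at most $H$, with equality on $\Omega$. For $|\tau|\le1/4$, set
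$$U_\tau(g)=\widetilde H(g)+\langle\lambda,g-\mathbf 1\rangle-\tau\langle\varphi,g\rangle,\qquad Z(\tau)=\int_{[0,\infty)^N}e^{-U_\tau}.$$
The slope of $U_\tau$ in each coordinate lies in $[1/4,2]$. Under the density $e^{-U_\tau}/Z(\tau)$, each $g_\nu$ is therefore stochastically smaller than an exponential variable with mean 4. In particular,
$$Z_\Omega\ge(1-Ne^{-M/4})Z(0)=Z(0)/2.$$

This measure is the image, under $g_\nu=|z_\nu|^2$ with $z_\nu\in\mathbb R^2$, of the measure on $\mathbb R^{2N}$ with potential $U_\tau((|z_\nu|^2)_\nu)$. Since $U_\tau(g)-\sum_\nu g_\nu/4$ is convex and nondecreasing in each coordinate, that potential is $|z|^2/4$ plus a convex function. The inequality of Brascamp and Lieb (1976) then gives $\operatorname{Var}F\le2\,\mathbb E|\nabla_zF|^2$. Hence
$$(\log Z)''(\tau)=\operatorname{Var}\langle\varphi,g\rangle\le8\sum_\nu\mathbb Eg_\nu\le32N.$$
By $\Gamma$-invariance, $(\log Z)'(0)=0$. So $Z(\tau)\le e^{16N\tau^2}Z(0)$.

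*Step 3: return to the polytope.* Let $I(\tau)=\int_{Y_k}e^{-H+\tau\langle\varphi,g\rangle}$. Consider the ball in $V_k^\perp$ with center $\mathbf 1/N$ and radius $1/N$. Its volume is at least $e^{-Ck\log k}$, and its points $v$ satisfy $v\ge0$ and $|v|_1\le2$. For such $v$ and $g\in Y_k$,
$$U_\tau(g+v)\le H(g)-\tau\langle\varphi,g\rangle+4.$$
Integrating over $g$ and $v$ gives
$$I(\tau)\le e^{Ck\log k+16N\tau^2}Z(0).\tag{9}$$

Let $p$ be the density, under $\pi$, of the projection of $g-\mathbf 1$ onto $V_k^\perp$. It is log-concave by Prékopa's theorem, has mean zero, and is supported in a ball of radius $M\sqrt N$. Two applications of Jensen's inequality give
$$\log p(0)\ge\int p\log p\ge-\log\operatorname{vol}(\operatorname{supp}p)\ge-Ck\log k.$$
Therefore
$$I(0)\ge\int_{Y_k\cap\Omega}e^{-H}=Z_\Omega\,p(0)\ge e^{-Ck\log k}Z(0).\tag{10}$$
The first assertion follows from (10) and from (9) at $\tau=0$. The second follows from (9), (10) and Markov's inequality with $\tau=t/32$. ∎

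For large $k$, the lemma applies to $\mu_{k,\theta}$ whenever $\theta\le\log^{-5}k$, because then $|\nabla H|_\infty\le C\theta M\le\eta$ on $\Omega$.

## Appendix 5: Proof of Theorem 2

*Step 1: test functions.* Let $r=\lceil\beta\rceil$ and fix an odd $J_0\ge4(r+s+1)$. For odd $J\ge J_0$, define
$$\chi_J=w^{r+1}P_J,\qquad\psi_J(x)=\chi_J(x_1)(2x_2-1),\qquad\ell_J(u)=\int b_u\psi_J.$$
Both factors of $\psi_J$ are odd about $1/2$, so its marginals vanish. The polynomial $\chi_J$ is a combination of the $P_j$ with $|j-J|\le2r+2$, and all of these have $j\ge J/2$.

The classical bound $w^{1/4}|P_J|\le1$ (Szegő, 1975, Theorem 7.3.3) gives $|\psi_J|\le1$. It also shows that at least half of $\int P_J^2$ comes from a fixed interior interval, so $\|\psi_J\|_2\ge c$. Applying (4) to $wP_J$ and using Leibniz's rule gives $\|\chi_J^{(l)}\|_\infty\le CJ^l$ for $l\le r$. Hence $\|\psi_J\|_{C^\beta}\le CJ^\beta$.

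By (1), $\ell_J(g)\le\sqrt Ne^{-J^2/(8k)}$ on $Y_k$. Either $k>J^2$ or $\sqrt N\le J^d$. So, for large $J$,
$$\ell_J(g)\ge J^{-\beta-1}\text{ for some }g\in Y_k\quad\Longrightarrow\quad k\ge k_J:=cJ^2/\log J.\tag{11}$$

*Step 2: a bound valid for every precision.* For univariate polynomials, orthogonality of the associated Legendre functions gives
$$\sum_{j\ge s}\frac{(j+s)!}{(j-s)!}\langle p,P_j\rangle^2=\int w^s(p^{(s)})^2.$$
Thus $\ell_J(u)^2\le CJ^{-2s}\|\partial_1^sb_u\|_2^2$. The Bernstein coefficients of $\partial_1^sb_u$ are $(k-1)\cdots(k-s)\Delta_1^su$, and the Bernstein basis is a partition of unity. Jensen's inequality gives, for $k\ge2s$,
$$\ell_J(u)^2\le CJ^{-2s}k^{2s-d}\mathcal E_s(u).\tag{12}$$

Let $\check g$ denote $g$ with its first index reversed. This reflection preserves $\mu_{k,\theta}$ and changes the sign of $\ell_J$. For $H(g)=\theta\mathcal E_s(g-\mathbf 1)/2$,
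$$H\big(\tfrac{g+g'}2\big)=\tfrac12H(g)+\tfrac12H(g')-\tfrac\theta8\mathcal E_s(g-g').$$
Let $A\subset\{g\in Y_k:\ell_J(g)\ge t\}$ be closed, with $t>0$. For $g\in A$ and $g'\in\check A$ we have $\ell_J(g-g')\ge2t$. The Prékopa–Leindler inequality and (12) yield
$$\mu_{k,\theta}(A)\le\exp(-c\theta t^2J^{2s}k^{d-2s})\;\mu_{k,\theta}\big(\tfrac12(A+\check A)\big).\tag{13}$$

Use (13) when $\theta\ge\log^{-5}k$. Otherwise use Lemma 1, with $\Gamma$ generated by the reflection and $\varphi_\nu=\int B_\nu\psi_J$. For large $k$, all $\theta\ge0$ and $0<t\le1$, we obtain
$$\mu_{k,\theta}(\ell_J\ge t)\le\exp\Big(-\frac{ct^2J^{2s}k^{d-2s}}{\log^5k}\Big)+\exp\Big(-\frac{t^2k^d}{64}+Ck\log k\Big).\tag{14}$$

*Step 3: the density $f_*$.* Put $J_l=3^lJ_0$ and
$$f_*=1+\delta\sum_{l\ge1}l^{-2}J_l^{-\beta}\psi_{J_l},$$
with $\delta>0$ so small that $f_*\in\mathcal F(\beta,2)$. The $\psi_{J_l}$ are orthogonal, so
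$$t_l:=\tfrac12\int f_*\psi_{J_l}\asymp l^{-2}J_l^{-\beta}.$$
Let $l$ be large and suppose $h(b_g,f_*)\le t_l/2$. Since $\|b_g-f_*\|_1\le2h(b_g,f_*)$, we have $\ell_{J_l}(g)\ge t_l$ and $\ell_{J_1}(g)\ge t_1$. By (11), $k\ge k_{J_l}$.

The assumption $D>d$ means $d>2s+2\min(s,\beta)$. There are two cases.

- If $\beta\ge s$, apply (14) with $(J_1,t_1)$. Here $D=2(d-2s)$.
- If $\beta<s$, apply (14) with $(J_l,t_l)$. Here $D=2(d-2s)+2s-2\beta$. The term $Ck\log k$ is negligible against $t_l^2k^d$ for $k\ge k_{J_l}$, because $d-1>\beta$.

In both cases, uniformly in $k$ and $\theta$,
$$\mu_{k,\theta}(h(b,f_*)\le t_l/2)\le\exp(-J_l^D/\log^CJ_l).$$
Given a small $\varepsilon$, take the largest $l$ with $t_l\ge2\varepsilon$. Then $l\asymp\log(1/\varepsilon)$ and $J_l^\beta\ge c/(\varepsilon l^2)$. Integrating over the hyperprior proves the theorem. ∎

Since $d-2s\ge1$ when $D>d$, (14) with $(J_1,t_1)$ also gives, for large $n$,
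$$\Pi(k>n^3,\ h(b,f_*)\le t_1/2)\le e^{-n^2}.\tag{15}$$

## Appendix 6: Proof of Theorem 3

For a positive density $f$, write $Z_n=\int\prod_{i\le n}(b/f)(X_i)\,\Pi(db)$. By Fubini's theorem,
$$\mathbb E_f\{Z_n\Pi(A\mid X^n)\}=\Pi(A).\tag{16}$$
We use the following form of a standard comparison.

**Lemma 2.** *Let $0<a\le1$. If a density $b$ satisfies $b\ge e^{-1/a}f$, then $\int f\log(f/b)\le Ch^2(b,f)/a$. If all $b\in A$ satisfy this condition and $h(b,f)\le\varepsilon$, then*
$$\mathbb P_f\big(Z_n<e^{-T}\Pi(A)\big)\le\exp(-aT+Cn\varepsilon^2).$$

*Proof.* For $y\ge e^{-1/a}$,
$$y^{-a}-1+a(y-1)\le C(\sqrt y-1)^2.$$
On $[1/4,4]$ this is Taylor's theorem. The left side is at most $e$ below that interval and at most $y$ above it. Taking $y=b/f$ and integrating gives $\int f(f/b)^a\le1+Ch^2(b,f)$.

Jensen's inequality now gives the first claim. It also gives $\mathbb E_f(Z_n/\Pi(A))^{-a}\le e^{Cn\varepsilon^2}$, and Markov's inequality gives the second. ∎

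Let $\varepsilon=n^{-\beta/(2\beta+D)}$. By Theorem 1, there is $\varepsilon_1=\varepsilon\log^Cn$ with $\Pi^*(\|b-f_0\|_\infty\le\varepsilon)\ge e^{-n\varepsilon_1^2}$. By Lemma 2 with $a=1$, for large $n$ we have $Z_n\ge e^{-3n\varepsilon_1^2}$ outside an event of probability $e^{-n\varepsilon_1^2}$.

Choose $K$ with $K^{d/2}\asymp n\varepsilon_1^2$ and $\Pi^*(k>K)\le e^{-4n\varepsilon_1^2}$. By Proposition 1, the densities of degree at most $K$ can be covered by $e^{n\varepsilon_2^2}$ Hellinger balls of radius $\varepsilon_2=\varepsilon_1\log^Cn$. Under this covering condition, Theorem 7.1 of Ghosal et al. (2000) provides a test of $f_0$ against $\{k\le K,\ h(b,f_0)>C\varepsilon_2\}$ with both error probabilities at most $e^{-4n\varepsilon_2^2}$.

Split according to the outcome of the test and the bound on $Z_n$. Fubini's theorem gives
$$\mathbb E_{f_0}\Pi^*(h(b,f_0)>C\varepsilon_2\mid X^n)\le e^{-4n\varepsilon_2^2}+e^{-n\varepsilon_1^2}+e^{3n\varepsilon_1^2}\big(e^{-4n\varepsilon_2^2}+e^{-4n\varepsilon_1^2}\big).$$
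Since $h^2\le2$, it follows that $R_n(\Pi^*,f_0)\le C\varepsilon_2^2$, uniformly over $\mathcal F(\beta,L)$. ∎

## Appendix 7: Proof of Theorem 4

*The case $D=d$.* This is the usual minimax bound. Let $\kappa\ne0$ be smooth, with compact support in $(0,1)$ and integral zero. For small $\delta$ and any signs, the functions
$$1+\delta J^{-\beta}\sum_{\mathbf j\in\{0,\dots,J-1\}^d}\pm\prod_i\kappa(Jx_i-j_i)$$
belong to $\mathcal F(\beta,2)$. Changing one sign gives a squared Hellinger distance of order $J^{-2\beta-d}$. With $J\asymp n^{1/(2\beta+d)}$, Assouad's lemma (Tsybakov, 2009, Chapter 2) bounds the worst-case squared Hellinger risk of every estimator below by $cn^{-2\beta/(2\beta+d)}$. By convexity, the posterior mean has risk at most $R_n$. This proves (3).

*Parts (i) and (ii).* Let $D'=D$ in part (i) and $D'=2d$ in part (ii). In both cases (15) holds, and for small $\varepsilon$,
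$$\Pi(h(b,f_*)\le\varepsilon)\le\exp\{-\varepsilon^{-D'/\beta}\log^{-q_0}(1/\varepsilon)\},\tag{17}$$
with $q_0$ independent of $\Pi$. For (i) this was shown in Appendix 5. For (ii), both bounds follow from the tail condition and the restriction $k\ge k_{J_l}$, whose derivation did not use $D>d$.

Put $\varepsilon_n^2=n^{-2\beta/(2\beta+D')}\log^{-q_0-2}n$. Suppose, for a contradiction, that $R_n:=R_n(\Pi,f_*)=O(\varepsilon_n^2)$. We show that this forces more prior mass than (17) allows. The argument combines the chain rule for predictive risk (see Yang and Barron, 1999) with the use of small prior mass for lower bounds (Castillo, 2008). Constants may now depend on $\Pi$.

*Step 1: truncating the degree.* Fix a large $n$, and let $\Pi'=\Pi(\cdot\mid k\le n^3)$. Primes denote quantities computed under $\Pi'$. Since $\Pi(b\ge1/2)>0$ and $f_*\le2$, we have $Z_i\ge c4^{-i}$. By (15) and (16), for $i\le n$,
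$$\mathbb E\,\Pi(k>n^3\mid X^i)\le4t_1^{-2}R_i+C4^ne^{-n^2}.$$
Splitting according to whether $\Pi(k>n^3\mid X^i)$ exceeds $1/2$ gives
$$R_i'\le2R_i+4\,\mathbb E\,\Pi(k>n^3\mid X^i)\le CR_i+e^{-n}.$$
Hence $R_n'\le C\varepsilon_n^2$ and $\sum_{i<n}R_i'\le Cn\varepsilon_n^2$.

*Step 2: predictive densities.* For $0<\tau<1$, the map
$$S_\tau g=(1-\tau)g+\tau\mathbf 1\tag{18}$$
sends $Y_k$ into itself, has Jacobian at least $(1-\tau)^N$, and does not increase the penalty. Also $b_{S_\tau g}\ge\max\{\tau,(1-\tau)b_g\}$. Given $(k,\theta)$ and $i$ observations, the posterior probability of $S_\tau Y_k$ is therefore at least $(1-\tau)^{N+i}$.

Take $\tau=1/(n+n^{3d})$. For $i\le n$, the predictive density $\hat b_i=\int b\,\Pi'(db\mid X^i)$ is then at least $\tau/4$ everywhere.

*Step 3: the contradiction.* Apply the chain rule, Lemma 2 with $a\asymp1/\log n$, and the convexity of $h^2$:
$$\mathbb E(-\log Z_n')=\sum_{i<n}\mathbb E\int f_*\log\frac{f_*}{\hat b_i}\le C\log n\sum_{i<n}R_i'\le Cn\varepsilon_n^2\log n.$$
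Since $\mathbb E(\log Z_n')_+\le\mathbb EZ_n'=1$, the same bound holds for $\mathbb E(-\log Z_n')_+$. By Markov's inequality, with probability at least $1/2$ we have both
$$Z_n'\ge e^{-Cn\varepsilon_n^2\log n}\qquad\text{and}\qquad\Pi'(h(b,f_*)\le C\varepsilon_n\mid X^n)\ge1/2.$$
Identity (16) for $\Pi'$, together with $\Pi(k\le n^3)\ge1/2$, gives
$$\Pi(h(b,f_*)\le C\varepsilon_n)\ge\exp\{-Cn^{D'/(2\beta+D')}\log^{-q_0-1}n\}.$$
By (17), the left side is at most $\exp\{-cn^{D'/(2\beta+D')}\log^{-q_0}n\}$. These bounds are incompatible for large $n$. ∎

## Appendix 8: Proof of Theorem 5

The assumptions imply $d\ge3$ and $d>4\beta$. Choose an odd $J$ with $J^{2d-2}\asymp n\log^{d+6}n$. With $\delta$ so small that $f_n\in\mathcal F(\beta,2)$, put
$$f_n=1+\delta J^{-\beta}\psi_J,\qquad t=\tfrac12\int f_n\psi_J\asymp J^{-\beta}.$$
In $Y_k$, define
$$A=\{h(b_g,f_n)\le t/2\},\qquad A'=\{h(b_g,1)\le t\}.$$
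On $A$ we have $\ell_J\ge t$. By (11), $A$ is empty unless $k\ge k_J$, which we now assume. Then $t^2\ge c(k\log k)^{-\beta}$.

We claim that, for large $n$ and every $\theta\ge0$,
$$\mu_{k,\theta}(A)\le e^{-T_k}\mu_{k,\theta}(A'),\qquad T_k=t^2J^2k^{d-2}/\log^6k.\tag{19}$$

*Step 1: $\theta\ge\log^{-5}k$.* The reflection of $f_n$ is $2-f_n$. Joint convexity of $h^2$ gives $\frac12(A+\check A)\subset A'$. So (19) follows from (13).

*Step 2: $\theta<\log^{-5}k$.* Let $H$ be the potential of $\mu_{k,\theta}$. Let $H^\circ\ge H$ be its periodic version, obtained by adding the $dk^{d-1}$ edges that join opposite faces of the grid. Let $\mu^\circ\propto e^{-H^\circ}$ on $Y_k$. Lemma 1 applies to $\mu^\circ$ with the group of cyclic shifts, which has a single orbit.

We first show that $\mu^\circ(A')\ge1/2$. Use Proposition 1 to cover the densities of degree $k$ at radius $t^2/4$. If $g\notin A'$, then $\|b_g-1\|_1>t^2$. So, for one of the centers $p$, the function $\sigma=\operatorname{sign}(p-1)$ satisfies $\int(b_g-1)\sigma\ge t^2/2$. Equivalently,
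$$\langle\varphi,g\rangle\ge Nt^2/4,\qquad\varphi_\nu=\tfrac12\int(B_\nu-1)\sigma.$$
Here $|\varphi|_\infty\le1$ and $\sum_\nu\varphi_\nu=0$. Lemma 1 and a union bound give
$$1-\mu^\circ(A')\le\exp\{Ck^{d/2}\log^{1+d/2}k-ck^dt^4\}.$$
This tends to zero, because $k^dt^4\ge ck^{d-2\beta}/\log^2k$ and $d>4\beta$.

On $\Omega$ we have $H^\circ-H\le Ck^{d-1}/\log^3k$. The first assertion of Lemma 1, applied to $\mu_{k,\theta}$, gives
$$\mu_{k,\theta}(A')\ge\mu^\circ(A')\,\frac{\int_{Y_k}e^{-H^\circ}}{\int_{Y_k}e^{-H}}\ge\tfrac12\exp\{-Ck^{d-1}/\log^3k-Ck\log k\}.$$
Its second assertion gives $\mu_{k,\theta}(A)\le\exp(-Nt^2/64+Ck\log k)$. Since $Nt^2\ge ck^{d-1}/\log k$ and $d\ge3$, the term $Nt^2$ dominates both error terms. It also dominates $T_k$, because $k\ge J$. This proves (19).

*Step 3: the posterior.* Let $A''=S_{1/N}A'$, with $S$ as in (18). Then $\mu_{k,\theta}(A'')\ge\mu_{k,\theta}(A')/4$. On $A''$ we have $b_g\ge1/N$ and, by convexity and the triangle inequality, $h(b_g,f_n)\le Ct$. Integrating (19) over $\theta$ gives
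$$\Pi_{n,k}(A)\le4e^{-T_k}\Pi_{n,k}(A'').$$
Apply Lemma 2 to $A''$ with $a=1/\log(2N)$ and $T=T_k/2$. Together with (16), this gives
$$\mathbb E_{f_n}\Pi_{n,k}(A\mid X^n)\le4e^{-T_k/2}+\exp\Big\{-\frac{T_k}{2\log(2N)}+Cnt^2\Big\}.$$
For $k\ge k_J$,
$$T_k/\log k\ge ct^2J^{2d-2}/\log^{d+5}J\ge cnt^2\log n,$$
so the term $Cnt^2$ is negligible. Also $T_k\ge ck/\log^6k$. The sum of these bounds over $k\ge k_J$ therefore tends to zero, and that sum dominates the expected supremum. ∎
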